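# Classifying Markov Loss Landscapes in Neural Architecture Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local search for neural architecture search (NAS) can be analyzed through two distributions: a global density of losses, and a local kernel giving the loss of a neighbor from the current loss. This presumes that some landscape on the search space has these distributions. In this work, we determine which global densities are possible when a single edit changes the loss on a small scale σ. For architectures with $d$ positions, we show that *(1)* if $d\sigma^2\to0$, they are exactly the log-concave densities, and *(2)* if $d\sigma^2\to\infty$, only three families remain. Up to an affine map these are $e^{-x^2/2}$, $x^ae^{-x^2/2}$ and $\sin^ax\cos^{a'}x$, where $a$ and $a'$ must be nonnegative integers. We construct exact landscapes for all three families in every dimension. The normal density truncated to $[0,1]$, which has been used to model NAS benchmarks, is not among them.

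## 1 Introduction

Hill-climbing is a strong baseline for NAS. To explain this, White, Nolen and Savani (2021) describe a problem instance by its neighborhood graph, a global probability density function (PDF) of losses, and a local PDF. Given the loss of an architecture, they treat the losses of its neighbors as independent draws from the local PDF. From this they derive formulas for the number of local minima and the sizes of their basins.

They remark that the topology and the global PDF constrain the local PDF, but do not say how. On a tree, reversibility is the only constraint, because losses can be generated outward from a root. In a search space, edits commute. An architecture is reached by many routes, and all must assign it the same loss. So which of these models describe an actual landscape?

We answer this question when edits have small effects. Let σ be the scale of the change caused by one edit, so that a random walk needs about $\sigma^{-2}$ edits to forget its initial loss. The answer depends on how this correlation length compares with the number $d$ of positions. When $d$ is much smaller, the possible global PDFs are the log-concave ones. When $d$ is much larger, only countably many shapes remain.

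The reason is geometric. In high dimension, the model says that the squared gradient and the Laplacian of the loss are approximately functions of the loss itself. We show that this determines the limiting spectrum of the discrete Hessian. The exponents in the global PDF are then multiplicities of eigenvalues, so they are integers.

**Our contributions.**

- We classify the possible global PDFs on both sides of the threshold $d\asymp\sigma^{-2}$. The restrictions use only conditional independence of two random edits. They assume no Gaussianity, isotropy or smoothness of the landscape.
- For each of the three surviving families, we construct landscapes that satisfy the model exactly for edits at distinct positions, for every width, dimension and number of operations.

## 2 Related Work

Describing a landscape by the joint law of neighboring values is common in evolutionary computation and biology. Examples are the AR(1) landscapes of Weinberger (1990), the fitness cloud of Verel et al. (2003), and the fitness-parameterized landscapes of Kryazhimskiy et al. (2009). The Gaussian AR(1) landscape is the known realization of our first family. We are not aware of an earlier classification of the realizable models.

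Abelian Cayley graphs have nonnegative discrete curvature (Chung and Yau, 1996; Lin and Yau, 2010; Klartag et al., 2016). Hua and Münch (2017) study curvature for birth–death chains. Our proof that log-concavity is necessary adapts this curvature argument. We also use the Bochner identity and the reverse Poincaré inequality (Bakry et al., 2014; Klartag et al., 2016). Nonnegative curvature cannot yield the classification, since every log-concave density has it.

The closest results are in differential geometry. A smooth function whose squared gradient and Laplacian depend only on its value is called *isoparametric*. Levi-Civita (1937) and Segre (1938) classified these in Euclidean space. Terng (1989) developed the theory in Hilbert space, with compact shape operators. We borrow from this theory the Riccati equation for the Hessian and the idea of reflecting at focal points. Our setting is discrete, the equations hold only in probability, and compactness fails. That failure produces the factor $e^{-x^2/2}$.

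Our construction by products of rotations is a discrete analogue of the parallel transport map of Terng and Thorbergsson (1995). Passing from limits of spectra to Laguerre–Pólya functions is classical; see Olshanski and Vershik (1996). The Hermite, Laguerre and Jacobi diffusions behind our three families also appear in Mazet (1997), where polynomial eigenfunctions are assumed and the parameters need not be integers.

## 3 Preliminaries

The search space is $A=[q]^d$ with $q,d\ge2$, and two architectures are neighbors if they differ in one position. NASBench-201 has $q=5$ and $d=6$. A *global PDF* is a continuous, positive probability density $m$ on an open interval $I\subseteq\mathbb R$. A *local kernel* is a Markov kernel $P$ on $I$ that is reversible for $m$. These are $\mathrm{pdf}_n$ and $\mathrm{pdf}_e$ of White et al., except that $P$ may have atoms. A *landscape* is a random function $\ell:A\to I$.

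**Definition 3.1.** Choose a uniform architecture $v$ and a uniform ordered pair of distinct positions. Obtain $u$ and $w$ from $v$ by changing the first and the second position, respectively, to a uniformly chosen different symbol. The landscape *realizes* $(m,P)$ if
$$(\ell(v),\ell(u),\ell(w))\sim m(x)\,dx\,P(x,dy)\,P(x,dz).$$
It *strongly realizes* $(m,P)$ if, for every $v$ and all neighbors $u_1,\dots,u_d$ with $u_i$ differing from $v$ in position $i$, the vector $(\ell(v),\ell(u_1),\dots,\ell(u_d))$ has law $m(x)\,dx\prod_iP(x,dy_i)$.

For $q=2$, strong realization is the independence assumption of White et al. For $q\ge3$, the restriction to distinct positions is needed. Two edits of the same position are themselves neighbors, so their conditional independence would give $P^2=P$. If $P$ has a positive density, its invariant functions are constant, and this forces $P(x,\cdot)=m$.

**Notation.** Let $H^1(m)$ consist of the locally absolutely continuous $f$ with $f,f'\in L^2(m)$. On it, define $\mathcal E(f,g)=\frac12\int f'g'm$. Let $\mathcal L$ be the generator of this form and $\mathcal P_t=e^{t\mathcal L}$. This is the diffusion with unit variance rate and stationary density $m$, reflected at accessible endpoints. Testing against approximate step functions gives, for $f\in\operatorname{Dom}\mathcal L$,
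$$m(x)f'(x)=2\int_{I\cap(-\infty,x)}(\mathcal Lf)\,m.\tag{3.1}$$
Thus $f\in C^1(I)$ and $\mathcal Lf=(mf')'/(2m)$.

**Definition 3.2.** Local kernels $P_n$ are *diffusive with widths* $\sigma_n\to0$ if, with $\mathcal L_n=\sigma_n^{-2}(P_n-1)$,
$$e^{t\mathcal L_n}g\to\mathcal P_tg\quad\text{in }L^2(m)\qquad\text{for all }t\ge0,\ g\in L^2(m).$$
Given sequences $q_n,d_n,\sigma_n$, we call $m$ *admissible* if there are diffusive $P_n$ with these widths such that each $(m,P_n)$ is realized on $[q_n]^{d_n}$.

By Trotter's theorem (Ethier and Kurtz, 1986, Theorem 1.6.1), the kernels are diffusive if every $f$ in a core of $\mathcal L$ has approximations $f_n\to f$ with $\mathcal L_nf_n\to\mathcal Lf$. For example, $P_n=\mathcal P_{\sigma_n^2}$ is diffusive for every $m$.

As in the model fitted by White et al., the width does not depend on the current loss. A positive $C^1$ variance rate can be made constant by an increasing change of the loss, which does not affect hill-climbing.

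**Definition 3.3.** A global PDF is *classical* if, after an affine change of variable, it is proportional to
$$e^{-x^2/2}\ \text{ on }\mathbb R,\qquad x^ae^{-x^2/2}\ \text{ on }(0,\infty),\qquad\text{or}\qquad\sin^ax\,\cos^{a'}x\ \text{ on }(0,\pi/2),$$
with $a,a'\in\{0,1,2,\dots\}$.

## 4 Constructions

We first exhibit the landscapes that exist. Full proofs are in Appendix A.

**Theorem 4.1.** *If $m$ is classical, then $(m,\mathcal P_h)$ is strongly realized on $[q]^d$ for all $h>0$ and all $q,d\ge2$.*

**Proof sketch.** For the first two families, take a Gaussian AR(1) landscape or the norm of a vector of independent copies. For the third, assign a random rotation to each operation at each position. An architecture composes its rotations and applies them to a random unit vector. Its loss is the angle between the result and a fixed subspace. ∎

For $q=2$, these landscapes satisfy the formula of White et al. exactly: the expected number of local minima is $2^d\int m(x)\,\mathcal P_h(x,(x,\infty))^d\,dx$.

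**Theorem 4.2.** *If $d_n\sigma_n^2\to0$, then every log-concave global PDF is admissible.*

**Proof sketch.** Discretize the diffusion to a birth–death chain. On a square, mix the patterns $(k-1,k,k+1,k)$ and $(k,k+1,k,k+1)$. Log-concavity makes the required weights nonnegative. Then let the loss depend on two randomly chosen positions. ∎

## 5 Theoretical characterization

Our main result says that Section 4 accounts for all admissible global PDFs. Full proofs are in Appendix B.

**Theorem 5.1.** *Let $m$ be a global PDF, let $q_n,d_n\ge2$, and let $\sigma_n\to0$.*

1. *If $d_n\sigma_n^2\to0$, then $m$ is admissible if and only if it is log-concave.*
2. *If $d_n\sigma_n^2\to\infty$, then $m$ is admissible if and only if it is classical.*

**Proof sketch.** Sufficiency is Section 4. Necessity follows from the three lemmas below. In the second case, they show that $m$ extends to an entire function with only real zeros, placed symmetrically about each finite endpoint of $I$. The three families correspond to zero, one and two finite endpoints. ∎

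**Lemma 5.2.** *Every admissible global PDF is log-concave, whatever the sequence $d_n\ge2$.*

**Lemma 5.3.** *Suppose that $m$ is admissible and $d_n\sigma_n^2\to\infty$, and let $x_0\in I$. Then $m$ is the restriction of an entire function*
$$M(x_0+z)=m(x_0)\,e^{\beta z-cz^2/2}\prod_j(1+\kappa_jz)e^{-\kappa_jz},\tag{5.1}$$
*where $\beta,\kappa_j\in\mathbb R$, $c\ge0$ and $\sum_j\kappa_j^2<\infty$.*

**Proof sketch.** After smoothing and rescaling, the loss has a gradient of length approximately one. Differentiating this statement twice shows that its Hessian $H$ has derivative $-H^2$ along the gradient. Together with the Bochner identity, this gives
$$\operatorname{tr}H^k\approx\frac{(-1)^{k-1}}{(k-1)!}(\log m)^{(k)}\qquad(k\ge2).$$
The $\kappa_j$ are the limiting eigenvalues of $H$. ∎

**Lemma 5.4.** *Under the same hypotheses, $M'/M$ is odd about every finite endpoint of $I$.*

We now apply the theorem to the model used for NASBench-201.

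**Corollary 5.5.** *Let $m$ be a normal density truncated to $(0,1)$, and let $P_n$ be any diffusive kernels for $m$. There is a constant $C$ such that, for all large $n$, no landscape on any $[q]^d$ with $d\ge C\sigma_n^{-2}$ realizes $(m,P_n)$.*

**Proof.** Otherwise Theorem 5.1(2) applies along a subsequence. But a classical density on a bounded interval that vanishes at neither endpoint is uniform. ∎

White et al. attribute their remaining prediction error to assuming a unimodal density. By Lemma 5.2, a multimodal density is inconsistent with narrow local kernels of constant width, already for $d=2$. These statements are asymptotic. They do not assess the numerical fit at $d=6$ and width $0.35$.

## 6 Conclusion

When edits have small effects, the global PDF in a Markov landscape model cannot be chosen freely. It must be log-concave. If the search space is much larger than the correlation length, it must belong to one of three families with integer exponents. Those families give consistent test landscapes of any size.

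We leave open the window in which $d\sigma^2$ has a positive finite limit, and the classification of kernels of fixed width. We also do not know whether Theorem 4.2, whose construction uses edits that leave the loss unchanged, holds with strong realization.

## A Details from Section 4

**Proof of Theorem 4.1.** An affine change of the loss only rescales $h$, so we use the normalizations of Definition 3.3. Fix $v,u_1,\dots,u_d$ as in Definition 3.1.

*The first two families.* Let $\rho=e^{-h/2}$. The matrix $\rho^{\operatorname{dist}(v,w)}$ is a tensor power of a positive definite $q\times q$ matrix. Let $Z:A\to\mathbb R^k$ have independent centered Gaussian coordinates with this covariance.

Since $\operatorname{dist}(u_i,u_j)=2$ for $i\ne j$, the vectors $Z(v)$ and $Z(u_i)-\rho Z(v)$, $1\le i\le d$, are uncorrelated, hence independent. So given $Z(v)$, the $Z(u_i)$ are independent Ornstein–Uhlenbeck steps of duration $h$. Take $\ell=Z$ with $k=1$, or $\ell=|Z|$ with $k=a+1$.

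*The third family.* Let $k=a+a'+2$. Let $\nu_t$ be the law at time $t$ of bi-invariant Brownian motion on $SO(k)$, started at the identity and scaled to induce standard Brownian motion on the unit sphere. These laws form a convolution semigroup and are invariant under inversion and conjugation. Take independent $g_{i,c}\sim\nu_{h/2}$ for $i\in[d]$, $c\in[q]$, and an independent uniform unit vector $z$. Set
$$Z(v)=g_{1,v_1}\cdots g_{d,v_d}\,z.$$
If $u_i$ has symbol $c_i$ in position $i$, then $Z(u_i)=W_iZ(v)$, where
$$W_i=\Pi_i\,g_{i,c_i}g_{i,v_i}^{-1}\,\Pi_i^{-1},\qquad\Pi_i=g_{1,v_1}\cdots g_{i-1,v_{i-1}}.$$
The rotations at positions before $i$ determine $W_1,\dots,W_{i-1}$, and given them, $W_i$ has law $\nu_h$. Hence the $W_i$ are independent. Also $Z(v)$ is uniform and independent of all the rotations. So given $Z(v)$, the $Z(u_i)$ are independent spherical Brownian steps of duration $h$. Let $\ell$ be the arcsine of the norm of the first $a+1$ coordinates of $Z$.

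In each case $\ell=\vartheta(Z)$, where $|\nabla\vartheta|=1$ almost everywhere and $\vartheta$ pushes the stationary law to $m$. The level sets of $\vartheta$ are the orbits of a symmetry group of the process: the trivial group, $O(k)$, or $O(a+1)\times O(a'+1)$. Therefore the law of $\vartheta$ after a step depends only on its value before. The Dirichlet form on invariant functions is $(\mathcal E,H^1(m))$, so the induced kernel is $\mathcal P_h$. ∎

**Proof of Theorem 4.2.** Put $\epsilon=1/(2(d-1))$ and $h^2=\sigma^2/\epsilon$, so that $h\to0$.

*A chain.* Let $w_k$ be half the mass of $[kh,(k+1)h)$, and let $z_k$ be a point of this interval that bisects its mass. The cell $C_k=[z_{k-1},z_k)$ has mass $\pi_k=w_{k-1}+w_k$. Discard null cells. From $C_k$, the kernel $P^h$ moves to $C_{k+1}$ with probability $p_k=w_k/\pi_k$, and otherwise to $C_{k-1}$. It then samples from $m$ conditioned on the new cell. This kernel is reversible.

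Convolutions of log-concave functions are log-concave (Prékopa, 1973). Hence $w_k^2\ge w_{k-1}w_{k+1}$, which says that $p_k\ge p_{k+1}$.

*A square.* Label the corners of $\{0,1\}^2$ in cyclic order by

- $(k-1,k,k+1,k)$ with weight $4w_{k-1}w_k/\pi_k$;
- $(k,k+1,k,k+1)$ with weight $2w_k(p_k-p_{k+1})$.

The total weights with which a uniform corner has label $k$ and two, one or zero higher neighbors are
$$\begin{aligned}w_kp_{k+1}+w_k(p_k-p_{k+1})&=\pi_kp_k^2,\\2w_{k-1}w_k/\pi_k&=2\pi_kp_k(1-p_k),\\w_{k-1}(1-p_{k-1})+w_{k-1}(p_{k-1}-p_k)&=\pi_k(1-p_k)^2.\end{aligned}$$
In particular, the weights sum to one. Replace each label by an independent sample from its cell. The resulting landscape $\ell_0$ realizes $(m,P^h)$.

*The search space.* With probability $d/(2(d-1))$, choose uniform distinct positions $i,j$ and independent uniform maps $c,c':[q]\to\{0,1\}$, and set $\ell(v)=\ell_0(c(v_i),c'(v_j))$. Otherwise let $\ell$ be a constant drawn from $m$.

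Each of the two edits in Definition 3.1 moves the corner with probability $\epsilon$. Both move it with probability
$$\frac d{2(d-1)}\cdot\frac2{d(d-1)}\cdot\frac14=\epsilon^2.$$
Given which edits move it, the starting corner and the directions are uniform. So $\ell$ realizes $P=(1-\epsilon)1+\epsilon P^h$, and $\sigma^{-2}(P-1)=h^{-2}(P^h-1)$.

*Diffusivity.* Consider the functions $f$ with $\psi:=mf'\in C_c^\infty(I)$. They include the constants, and their images $\mathcal Lf=\psi'/(2m)$ are dense among mean-zero functions. Log-concave probability measures have a spectral gap (Bobkov, 1999), so these $f$ form a core.

Let $f^h$ take the value $f_k$ on $C_k$, where $f_{k+1}-f_k=h^2\psi(z_k)/(2w_k)$ and $f^h=f$ near the left end of $I$. These increments are $h(f'(z_k)+o(1))$ uniformly, and only $O(1/h)$ are nonzero. So $f^h\to f$ uniformly. On $C_k$,
$$h^{-2}(P^h-1)f^h=\frac{\psi(z_k)-\psi(z_{k-1})}{2\pi_k}.$$
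This is the $m$-average of $\mathcal Lf$ over $C_k$, and it converges uniformly to $\mathcal Lf$. Trotter's theorem applies. ∎

## B Details from Section 5

We usually suppress $n$, and write $Q_t=e^{t\mathcal L_n}$. Constants $C$ do not depend on $n$.

### B.1 One square

**Proof of Lemma 5.2.** Take $v,u,w$ from Definition 3.1, and let $v'$ carry both edits. Let $x,y,z,x'$ be the respective losses. By symmetry and reversibility, any three consecutive corners of this square give a stationary $P$-chain. For bounded $g$, therefore,
$$\mathbb E[g(x')-g(z)\mid x,y]=Pg(y)-Pg(x).$$
Put $\Gamma g(x)=\int(g(y)-g(x))^2P(x,dy)$. Squaring, applying Jensen's inequality and conditioning on $x$ gives $\Gamma Pg\le P\Gamma g$. Since $\Gamma$ is convex and $Q_t$ is a mixture of powers of $P$, we get $\Gamma Q_tg\le Q_t\Gamma g$. Hence
$$\frac d{ds}Q_s\big[(Q_{t-s}g)^2\big]=\sigma^{-2}Q_s\Gamma Q_{t-s}g$$
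is nondecreasing in $s$.

Convexity passes to the limit. So for bounded $\varphi\ge0$, the function $s\mapsto\int(\mathcal P_s\varphi)(\mathcal P_{t-s}g)^2m$ is convex on $[0,t]$. Its derivative is $\int(\mathcal P_s\varphi)\,((\mathcal P_{t-s}g)')^2m$. For bounded $g\in H^1(m)$, comparing $s\downarrow0$ with $s\uparrow t$ gives
$$\int\varphi\,((\mathcal P_tg)')^2m\le\int(\mathcal P_t\varphi)\,g'^2m.$$

Let $g$ be the identity clipped to a compact interval $K\subset I$. Then $|(\mathcal P_tg)'|\le1$, so $f_t=(\mathcal P_tg-g)/t$ is nonincreasing on $K$. For smooth $\varphi$ supported inside $K$, we have $\int f_t\varphi m\to-\frac12\int\varphi'm$ as $t\to0$. By monotonicity, the $f_t$ are then locally uniformly bounded inside $K$. Helly's theorem gives a nonincreasing subsequential limit $f$, and $m'=2fm$ weakly. Thus $\log m$ is concave. ∎

### B.2 Calculus on the cube

From now on, $m$ is admissible and $r:=1/(d\sigma^2)\to0$. Restricting each position to a uniform ordered pair of distinct symbols preserves realization, so we assume $q=2$.

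Our probability space carries the landscape and an independent uniform vertex $v$. Let $X=\ell(v)$, and let $T_i$ flip bit $i$ of $v$. The $T_i$ are commuting, measure-preserving involutions. Put
$$\delta_i=T_i-1,\qquad D_i=\sqrt r\,\delta_i,\qquad L=r\sum_i\delta_i,\qquad S_t=e^{tL}.$$

A *field* $F$ is a sequence, indexed by $n$, of random elements of Euclidean spaces. Write $DF=(D_iF)_i$, and let $|\cdot|$ be the Euclidean norm, which for tensors is the Hilbert–Schmidt norm. We call $F$ *smooth* if $\sup_n\|D^kF\|_\infty<\infty$ for every $k\ge0$. We write $F\approx G$ if $|F-G|\to0$ in probability, and $F\approx G$ *on* $J$ if $1_J(X)(F-G)\approx0$. For bounded fields, this is equivalent to convergence in $L^2$.

Expanding products gives
$$L\langle F,G\rangle-\langle F,LG\rangle-\langle LF,G\rangle=\langle DF,DG\rangle.\tag{B.1}$$
Consequently $\|DF\|_2^2=-2\,\mathbb E\langle F,LF\rangle$ and $\|L^kF\|_2=2^{-k}\|D^{2k}F\|_2$. Since $D$ commutes with $S_t$, Jensen's inequality gives
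$$S_t|F|^2-|S_tF|^2=\int_0^tS_s|DS_{t-s}F|^2ds\ge t\,|DS_tF|^2.$$
Applying this $k$ times with time $t/k$ yields
$$|D^kS_tF|^2\le(k/t)^k\,S_t|F|^2.\tag{B.2}$$

The next lemma is the only place in the proofs of Lemmas 5.3 and 5.4 where conditional independence is used.

**Lemma B.1.** *For $g\in L^2(m)$ and $t\ge0$, we have $\|S_t[g(X)]-(\mathcal P_tg)(X)\|_2\to0$.*

**Proof.** We have
$$L[g(X)]-(\mathcal L_ng)(X)=r\sum_i\big[g(T_iX)-Pg(X)\big].$$
In the second moment, the terms with $i\ne j$ sum to zero by Definition 3.1. The others sum to at most $r^2\sum_i\mathbb E(g(T_iX)-g(X))^2=2r\langle g,-\mathcal L_ng\rangle$. Duhamel's formula and Cauchy–Schwarz give
$$\|S_t[g(X)]-(Q_tg)(X)\|_2\le\int_0^t\sqrt{2r\langle Q_sg,-\mathcal L_nQ_sg\rangle}\,ds\le\sqrt{rt}\,\|g\|_2.$$
Finally, $r\to0$ and $Q_tg\to\mathcal P_tg$. ∎

**Lemma B.2.** *A multilinear map $\Lambda$ with norm bounded uniformly in $n$ takes smooth fields to a smooth field. If $F$ is a smooth scalar field and $\chi\in C^\infty(\mathbb R)$, then $\chi(F)$ is smooth.*

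**Proof.** Use the identity
$$D_i\Lambda(F_1,\dots,F_p)=\sum_j\Lambda(F_1,\dots,F_{j-1},D_iF_j,T_iF_{j+1},\dots,T_iF_p).$$
It writes $D^k\Lambda$ as $p^k$ terms, one for each assignment of the differences to the arguments. Each argument is shifted only by indices assigned to earlier arguments. Sum the squares over the indices of the last argument first, and continue backward. A term with $k_j$ differences on $F_j$ then has norm at most $\|\Lambda\|\prod_j\|D^{k_j}F_j\|_\infty$.

By this bound and the exponential series, the fields $e^{\mathrm i\eta F}$ are smooth uniformly in $|\eta|\le1$. For $|\omega|>1$, write $e^{\mathrm i\omega F}$ as a product of $\lceil|\omega|\rceil$ such fields. They have modulus one, so the same bound gives $\|D^ke^{\mathrm i\omega F}\|_\infty\le C_k(1+|\omega|)^k$. Since $F$ is bounded, we may take $\chi$ compactly supported. Fourier inversion finishes the proof. ∎

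A smooth scalar field $F$ *represents* a function $f$ on $I$ if $F\approx f(X)$. Let $\mathcal A$ be the set of represented functions. They are bounded. By Lemma B.2, $\mathcal A$ is an algebra that contains the constants and is closed under $f\mapsto\chi\circ f$. Let
$$\mathcal A_0=\{f:\mathcal L^kf\in\mathcal A\text{ for all }k\ge0\}.$$

**Lemma B.3.** *Let $F,G$ represent $f,g$.*

1. *For all $k$, $f\in\operatorname{Dom}\mathcal L^k$ and $\|L^kF-(\mathcal L^kf)(X)\|_2\to0$.*
2. *The field $\langle DF,DG\rangle$ represents $f'g'$.*
3. *For each $x_0\in I$, some $f_0\in\mathcal A_0$ has $f_0'(x_0)\ne0$ and a representative with $\|D^kF_0\|_\infty\le C(Ck)^{k/2}$ for all $k\ge1$.*
4. *The density $m$ and all members of $\mathcal A$ are $C^\infty$ on $I$.*

**Proof.** (1) Let $B_\tau=((S_\tau-1)/\tau)^k$ and $\mathcal B_\tau=((\mathcal P_\tau-1)/\tau)^k$. By Lemma B.1, $\|B_\tau F-(\mathcal B_\tau f)(X)\|_2\to0$ for fixed $\tau$. The spectral theorem gives
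$$\|B_\tau F\|_2\le\|L^kF\|_2\le C,\qquad\|B_\tau F-L^kF\|_2\le k\tau\|L^{k+1}F\|_2\le C\tau.$$
Thus $\sup_\tau\|\mathcal B_\tau f\|_2<\infty$. By the spectral theorem again, $f\in\operatorname{Dom}\mathcal L^k$ and $\mathcal B_\tau f\to\mathcal L^kf$. Let $n\to\infty$ and then $\tau\to0$.

(2) Apply (1) to $F$, $G$ and $FG$ in (B.1), and use $\mathcal L(fg)-f\mathcal Lg-g\mathcal Lf=f'g'$.

(3) Take $g_0$ with $mg_0'\in C_c^\infty(I)$ and $g_0'(x_0)\ne0$. It is bounded and lies in $\operatorname{Dom}\mathcal L$. For $\varphi\in C_c^\infty(0,\infty)$, put
$$f_0=\int\varphi(s)\,\mathcal P_sg_0\,ds,\qquad F_0=\int\varphi(s)\,S_s[g_0(X)]\,ds.$$
By (B.2) and Lemma B.1, $F_0$ has the stated bounds and represents $f_0$. Applying $\mathcal L$ replaces $\varphi$ by $-\varphi'$, so $f_0\in\mathcal A_0$. If $\varphi$ is a probability density concentrating at $0$, then $\mathcal Lf_0\to\mathcal Lg_0$ in $L^2$. So $f_0'(x_0)\to g_0'(x_0)$ by (3.1).

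(4) By (1) and (3.1), $\mathcal A\subset C^1$. Suppose that $\mathcal A\subset C^k$. By (2), $f_0'^2$ and $f_0'g'$ are $C^k$ for every $g\in\mathcal A$. Near $x_0$, it follows that $f_0'$ is $C^k$, and then that $g'$ is $C^k$. Since $x_0$ is arbitrary, $\mathcal A\subset C^{k+1}$. Finally, (3.1) for $f_0$ shows that $m$ is $C^1$ near $x_0$, and there $m'/m=(2\mathcal Lf_0-f_0'')/f_0'$ is smooth. ∎

**Lemma B.4.** *If $F$ is smooth and $F\approx0$ on an open interval $J\subset I$, then $DF\approx0$ on $J$.*

**Proof.** Let $K\subset J$ be compact. Choose nonnegative $\varphi,\psi\in H^1(m)$ with disjoint supports, such that $\varphi\ge1_K$ and $\psi\ge1_{I\setminus J}$. By (B.2) and Lemma B.1,
$$\limsup_n\mathbb E\big[1_K(X)|DS_\tau F|^2\big]\le C\tau^{-1}\langle\varphi,\mathcal P_\tau\psi\rangle.$$
Since $\langle\varphi,\psi\rangle=0$, the right side tends to $-C\mathcal E(\varphi,\psi)=0$ as $\tau\to0$. Also $\|DF-DS_\tau F\|_2\le\tau\|LDF\|_2\le C\tau$. So $1_K(X)DF\approx0$. Now exhaust $J$ by compact sets. ∎

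To control errors in the product rule, define $R(F)=r\sum_i|\delta_iF|^4$. This is bounded when $F$ is smooth.

**Lemma B.5.** *If $F$ represents $f$, then $\mathbb ER(F)\to0$ and $\mathbb ER(DF)\to0$.*

**Proof.** By the binomial theorem and Lemma B.3(1),
$$R(F)=\sum_{j=1}^4\binom4j(-F)^{4-j}L(F^j)\approx\sum_{j=1}^4\binom4j\big[(-f)^{4-j}\mathcal L(f^j)\big](X).$$
The last sum vanishes because $\mathcal L(f^j)=jf^{j-1}\mathcal Lf+\binom j2f^{j-2}f'^2$.

Next write $DF=DS_\tau F+U$, with $U=(1-S_\tau)DF$. Applying (B.2) to $\delta_iF$, and then Jensen's inequality, gives $\mathbb ER(DS_\tau F)\le\tau^{-2}\mathbb ER(F)\to0$. Since $U$ is bounded uniformly in $\tau$, we have $\mathbb ER(U)\le C\|DU\|_2^2\le C\tau^2$. Let $n\to\infty$ and then $\tau\to0$. ∎

### B.3 The spectrum of the Hessian

**Proof of Lemma 5.3.** Fix $x_0$ and take $f_0$ from Lemma B.3(3). Choose a smooth $\chi$ that inverts $f_0$ on an open interval $J\ni x_0$ with compact closure in $I$. Then $\xi=\chi\circ f_0\in\mathcal A$ satisfies $\xi(x)=x$ on $J$. Moreover,
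$$\mathcal L\xi=\chi'(f_0)\mathcal Lf_0+\tfrac12\chi''(f_0)f_0'^2\in\mathcal A.$$
Let $Y$ represent $\xi$, and define
$$N=DY,\qquad H=D^2Y,\qquad\partial F=\sum_iN_iD_iF.$$
The matrix $H$ is real and symmetric.

*Step 1: two rules for $\partial$.* For smooth fields and $\Lambda$ as in Lemma B.2,
$$\partial\Lambda(F_1,\dots,F_p)\approx\sum_j\Lambda(F_1,\dots,\partial F_j,\dots,F_p).\tag{B.3}$$
Indeed, the error is at most a constant times the sum over $j$ of
$$r\sum_i|\delta_iY||\delta_iF_j|^2\le R(Y)^{1/4}\Big(r\sum_i|\delta_iF_j|^{8/3}\Big)^{3/4}\le CR(Y)^{1/4}\approx0.$$

Second, if $\Theta$ is a smooth scalar field and $\theta\in C^\infty(I)$, then
$$\Theta\approx\theta(X)\text{ on }J\quad\Longrightarrow\quad\partial\Theta\approx\theta'(X)\text{ on }J.\tag{B.4}$$
To see this, extend $\theta|_J$ to $\tilde\theta\in C^\infty(\mathbb R)$. Lemma B.4 gives $D\Theta\approx D[\tilde\theta(Y)]$ on $J$. Now apply Lemma B.3(2) to $Y$ and $\tilde\theta(Y)$.

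*Step 2: the Riccati equation.* By Lemma B.3(2), $|N|^2\approx1$ on $J$. By Lemma B.4, $D|N|^2\approx0$ and $D^2|N|^2\approx0$ on $J$. The first difference is
$$D_j|N|^2=2(HN)_j+\sqrt r\,|\delta_jN|^2.$$
As a vector in $j$, the last term has squared norm $R(N)\approx0$. Therefore
$$\partial N=HN\approx0\quad\text{on }J.\tag{B.5}$$

For the second difference, put $\alpha_j=\delta_jN$ and $\gamma_{jk}=\delta_j\delta_kN$. The identity $T_jT_kN=N+\alpha_j+\alpha_k+\gamma_{jk}$ holds for all $j,k$, including $j=k$. It gives
$$D^2|N|^2=2H^2+2\,\partial H+E,\qquad E_{jk}=r\big(2\langle\alpha_j+\alpha_k,\gamma_{jk}\rangle+|\gamma_{jk}|^2\big).$$
We have $\gamma_{jk}=T_k\alpha_j-\alpha_j$ and $T_k\gamma_{jk}=-\gamma_{jk}$. As $T_k$ preserves the measure, $\mathbb E|\gamma_{jk}|^4\le4\,\mathbb E|\alpha_j|^2|\gamma_{jk}|^2$. Since $r\sum_k|\gamma_{jk}|^2=|\delta_jH|^2$, we obtain
$$\mathbb E|E|^2\le C\,\mathbb E\Big[r\sum_j|\delta_jN|^2|\delta_jH|^2\Big]\le C\sqrt{\mathbb ER(N)\,\mathbb ER(H)}\to0.$$
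Hence
$$\partial H\approx-H^2\quad\text{on }J.\tag{B.6}$$

*Step 3: traces.* Define $\theta_k=(-1)^{k-1}(\log m)^{(k)}/(k-1)!$, so that $\theta_k'=-k\theta_{k+1}$. We claim that
$$\operatorname{tr}H^k\approx\theta_k(X)\quad\text{on }J\qquad(k\ge2).\tag{B.7}$$
By (B.1), $\operatorname{tr}H^2=L|N|^2-2\langle DY,DLY\rangle$. The first term is $\approx(\mathcal L(\xi'^2))(X)$, which vanishes on $J$. For the second, let $B$ represent $\mathcal L\xi$. By Lemma B.3(1),
$$\|D(LY-B)\|_2^2=-2\,\mathbb E\big[(LY-B)(L^2Y-LB)\big]\to0.$$
So $\langle DY,DLY\rangle\approx(\xi'(\mathcal L\xi)')(X)$. On $J$ we have $\mathcal L\xi=\frac12(\log m)'$, which proves the case $k=2$.

For $k\ge2$, the map $(A_1,\dots,A_k)\mapsto\operatorname{tr}(A_1\cdots A_k)$ has norm at most one, so $\operatorname{tr}H^k$ is smooth. If (B.7) holds for $k$, then (B.4), (B.3) and (B.6) give
$$\theta_k'(X)\approx\partial\operatorname{tr}H^k\approx-k\operatorname{tr}H^{k+1}\quad\text{on }J.$$
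This is (B.7) for $k+1$.

*Step 4: eigenvalues.* Each event $|X-x_0|<\eta$ has a positive probability that does not depend on $n$. By (B.7) and a diagonal choice of sample points, there are deterministic real symmetric matrices $H_p$ with $\operatorname{tr}H_p^k\to\theta_k(x_0)$ for every $k\ge2$.

Order their eigenvalues by decreasing absolute value, and pad with zeros. The $j$th has absolute value at most $C/\sqrt j$. Along a subsequence it converges to some $\kappa_j$, for every $j$. Fatou's lemma and dominated convergence give
$$\theta_2(x_0)=c+\sum_j\kappa_j^2\ \text{ with }c\ge0,\qquad\theta_k(x_0)=\sum_j\kappa_j^k\quad(k\ge3).$$
In particular $|\theta_k|\le\theta_2^{k/2}$ at every point of $I$, so $\log m$ is real analytic. With $\beta=(\log m)'(x_0)$, its Taylor series at $x_0$ sums to
$$\log m(x_0)+\beta z-\frac{cz^2}2+\sum_j\big[\log(1+\kappa_jz)-\kappa_jz\big].$$
So $m$ agrees with the entire function (5.1) near $x_0$, and hence on $I$. ∎

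### B.4 The endpoints

**Proof of Lemma 5.4.** After translating and reflecting, we may assume that the endpoint is the left one and equals $0$. Let $a\ge0$ be the order of vanishing of $M$ there. Then $M'/M-a/x$ is analytic near $0$.

*Step 1: members of $\mathcal A$ are smooth up to $0$.* Let $F$ represent $f$, and take $J$ and $N$ from the preceding proof. By (B.3) and (B.5),
$$\partial\langle D^kF,N^{\otimes k}\rangle\approx\langle D^{k+1}F,N^{\otimes(k+1)}\rangle\quad\text{on }J.$$
Induction with (B.4) gives $\langle D^kF,N^{\otimes k}\rangle\approx f^{(k)}(X)$ on $J$. Since $|N|\approx1$ there,
$$|f^{(k)}|\le\sup_n\|D^kF\|_\infty.\tag{B.8}$$
This bound does not depend on $J$, so it holds throughout $I$. Thus $f$ extends smoothly to $0$. Let $\hat f$ be its formal Taylor series there.

*Step 2: no $\hat f$ has odd order.* Say that $g$ has order $e\in\mathbb Z$ if $g(x)/x^e$ extends smoothly to $0$ with a nonzero value. In that case $\mathcal Lg=\frac12(g''+g'M'/M)$ has order $e-2$, provided that $e(e-1+a)\ne0$.

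Suppose that $g\in\operatorname{Dom}\mathcal L$ has odd order $e$. Then $mg'$ has order $e-1+a$, and it tends to zero at $0$ by (3.1). So $e-1+a>0$, and $\mathcal Lg$ has odd order $e-2$. If $g\in\mathcal A$, Lemma B.3(1) lets us repeat this indefinitely. That eventually contradicts $e-1+a>0$.

*Step 3: some member of $\mathcal A_0$ has order two.* Take $f_0$ from Lemma B.3(3). By (B.8), $|f_0^{(k)}|\le C(Ck)^{k/2}$, so $f_0$ equals its Taylor series at $0$. It is not constant, so $f_0-f_0(0)$ has order $2j$ for some $j\ge1$. Then $f=\mathcal L^{j-1}(f_0-f_0(0))\in\mathcal A_0$ has order two.

*Step 4: all the series are even.* Given $g\in\mathcal A$, Step 2 lets us cancel the leading term of $\hat g$ by subtracting a multiple of a power of $f$. The difference is again in $\mathcal A$. Repeating this shows that $\hat g$ is a formal power series in $\hat f$.

Since $f'^2\in\mathcal A$, we get $(\hat f')^2=\Psi(\hat f)$ for a formal series $\Psi$. Differentiating and cancelling $\hat f'$ gives
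$$2\hat f''=\Psi'(\hat f),\qquad\hat f(0)=\hat f'(0)=0.$$
These equations determine the coefficients recursively, and $\hat f(-x)$ also solves them. So $\hat f$ is even, and hence so is every $\hat g$.

In particular, the series of $\mathcal Lf$ is even. Therefore $M'/M=(2\mathcal Lf-f'')/f'$ has an odd Laurent series at $0$. Being meromorphic, it is odd on all of $\mathbb C$. ∎

### B.5 The classification

**Proof of Theorem 5.1.** Part (1) is Theorem 4.2 together with Lemma 5.2. Sufficiency in part (2) is Theorem 4.1 with $h=\sigma_n^2$.

For necessity, take $M$ from Lemma 5.3. It has order of growth at most two, and its zeros are real and lie outside $I$. By Lemma 5.4, the zeros and their multiplicities are invariant under reflection in each finite endpoint. After an affine change of variable, there are three cases.

If $I=\mathbb R$, there are no zeros. So every $\kappa_j$ vanishes, integrability gives $c>0$, and $m$ is normal.

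If $I=(0,\infty)$, the only possible zero is $0$. Then (5.1) reads $M(x)=x^ae^{Q(x)}$, where $a\ge0$ is an integer and $Q$ is a polynomial of degree at most two. By Lemma 5.4, $Q'$ is odd. So $m\propto x^ae^{-cx^2/2}$, and integrability gives $c>0$.

If $I=(0,\pi/2)$, let $a$ and $a'$ be the orders of vanishing at the two endpoints. The reflections show that $M$ has the same zeros, with multiplicity, as $\sin^ax\cos^{a'}x$. By Hadamard's factorization theorem, their ratio is $e^Q$ for a polynomial $Q$ of degree at most two. The affine function
$$Q'=M'/M-a\cot x+a'\tan x$$
is odd about both $0$ and $\pi/2$, so it is zero. Hence $m\propto\sin^ax\cos^{a'}x$. ∎
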